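# A stochastic maximum principle in mean-field optimal control of jump diffusions with square-root singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a stochastic differential equation driven by a Brownian motion and a Poisson random measure. The control set is convex, and the cost is of mean-field type with bounded gradients in the state. The state consists of a regular block and of scalar components, all coupled through a smooth Lipschitz drift. The noise of each block depends on that block and on the control. For the scalar components it may be only 1/2-Hölder continuous at finitely many points where it vanishes, and the jumps preserve order. The optimal trajectory may reach these points, cross them or stay there. We prove the maximum principle, with a bounded adjoint process that solves the adjoint equation away from the singular points. For nonnegative components of square-root type, with upward jumps and a reflecting or absorbing boundary, we show that this process is unique off the boundary and gives the exact derivative of the cost. No Feller condition is needed. An example shows that the principle becomes false if the usual adjoint equation is also imposed at the singular points.

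*MSC subject classifications:* 93E20; 60H10; 60H30

*Keywords:* Jump diffusions; Mean-field cost; Stochastic maximum principle; Non-Lipschitz coefficients; Square-root process

## 1. Introduction

We consider a controlled system of the form

$$
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t,u_t)dB_t+\int_Z\gamma(t,x_{t-},u_t,z)\widetilde N(dt,dz),\tag{1.1}
$$

with a given initial state, and the cost

$$
J(u)=\mathbb E\Big[\int_0^Tf(t,x_t,\mathbb E[\varphi(x_t)],u_t)dt+g(x_T,\mathbb E[\eta(x_T)])\Big].\tag{1.2}
$$

Chighoub and Mezerdi [7, Theorem 3.2] proved a necessary condition of optimality for this problem when the control set is convex, following Bensoussan [4] and Andersson and Djehiche [2]. They assume that $b,\sigma,\gamma$ have bounded continuous derivatives and that $I+\gamma_x$ is uniformly invertible.

The maximum principle is now known in much greater generality. Nonconvex control sets were introduced for controlled diffusion coefficients by Peng [20]. They were studied for jump systems by Tang and Li [23] and Song, Tang and Wu [21]. Recently, Ma, Meng and Tang [15] corrected the condition of [23] for predictable controls. General dependence on the law is treated in [5,11,22].

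Another line of work lowers the regularity of the data. Lipschitz coefficients are considered in [17,3,6], dissipative drifts in [19], and measurable drifts in [16]. Kameh, Bogso, Menoukeu-Pamen and Shu [13] treat a scalar jump diffusion with discontinuous drift and additive noise. In all these works the noise coefficients are at least Lipschitz in the state.

This excludes standard models such as the Cox–Ingersoll–Ross, Feller branching and Wright–Fisher diffusions. Their well-posedness follows from the method of Yamada and Watanabe [25], extended to jumps in [10,14]. Differentiability of uncontrolled square-root and Bessel processes is studied in [1,24]. The difficulty for control is that $\sigma_x$ can fail to be square integrable in time along a path that reaches a zero of $\sigma$. The usual theory then gives a meaning neither to the variational equation nor to the adjoint equation. We are not aware of an earlier necessary condition that covers this situation without postulating solutions of these equations.

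Our purpose is to remove the Lipschitz assumption on the noise for such models. We keep a convex control set and costs with bounded gradients in the state. The noise is block diagonal, with scalar singular blocks, and the control may enter every coefficient. There are two main results.

* Theorem 3.2 gives the maximum principle when the singular blocks have at worst square-root behaviour at finitely many zeros and order-preserving jumps. Nothing is assumed about visits of the optimal state to these zeros. With no singular block, it reduces to the necessary condition of [7].
* Theorem 3.7 shows, under the additional boundary assumption (H4), that the adjoint process is unique off the boundary, although no boundary value is prescribed. It also gives the derivative of $J$.

We do not address nonconvex control sets or sufficient conditions.

The proof does not differentiate the state. We write the cost increment by duality with a truncated secant equation, and pass to the limit using a weighted energy estimate. Duality formulas for cost increments appear, for smooth data, in Mou and Yong [18]. A minimax argument makes the adjoint process independent of the perturbation, a device used in another setting by Hu and Ji [12]. The uniqueness proof is motivated by the classical fact that differentiating a squared Bessel semigroup raises its dimension by two.

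Section 2 contains the assumptions and the well-posedness of the state equation. The main results are proved in Section 3. Section 4 applies them to a square-root model with jumps.

## 2. Assumptions and problem formulation

Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration generated by a $d$-dimensional Brownian motion $B$ and an independent Poisson measure $N$ on $[0,T]\times Z$. Here $Z$ is a Borel subset of a Euclidean space, the compensator is $\nu(dz)dt$ with $\nu$ $\sigma$-finite, and $\widetilde N=N-\nu\,dt$.

**Notation.** Put $\mathbb K=\mathbb R^d\times L^2(\nu)$. For a predictable $\mathbb K$-valued process $Q=(q,r)$ we write

$$Q_t\,dM_t=q_t\,dB_t+\int_Zr_t(z)\widetilde N(dt,dz).$$

Left limits are understood in stochastic integrands. The space $\mathcal S^2$ consists of adapted càdlàg processes with square integrable supremum. The space $\mathcal M^2$ consists of predictable processes in $L^2(dt\otimes d\mathbb P)$. For processes, "a.e." and "in measure" refer to $dt\otimes d\mathbb P$. The constant $C$ may change from line to line.

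The state is $x=(x^0,x^1,\dots,x^k)\in\mathbb R^{n_0}\times\mathbb R^k=\mathbb R^n$, where $n_0$ or $k$ may be zero. For each $i\ge1$ we are given a nonempty finite set $S_i\subset\mathbb R$, and we put

$$w_i(y)=\prod_{s\in S_i}\frac{|y-s|}{\sqrt{1+(y-s)^2}}.$$

This function is Lipschitz and comparable to $\operatorname{dist}(y,S_i)\wedge1$. Its square is smooth with bounded derivatives. We also set $S_0=\emptyset$ and $w_0=1$.

**Definition 2.1.** Fix a nonempty closed convex set $A\subset\mathbb R^m$. The set $\mathcal U$ of admissible controls consists of the $A$-valued elements of $\mathcal M^2$. For $u\in\mathcal U$, let $\mathcal V(u)$ be the convex set of bounded predictable processes $v$ such that $u+v\in\mathcal U$.

Writing $G^i=(\sigma^i,\gamma^i)$, the state equation is

$$
dx^i_t=b^i(t,x_t,u_t)dt+G^i(t,x^i_{t-},u_t)dM_t,\qquad i=0,\dots,k,\tag{2.1}
$$

with deterministic $x_0$. The map $G^0$ takes values in $\mathbb K^{n_0}$, and the other $G^i$ take values in $\mathbb K$. The blocks may share the same noise. A control is optimal if it minimizes (1.2) over $\mathcal U$.

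All coefficients are Borel, and $f,g,\varphi,\eta$ are real valued. The following bounds are required for all $t$ and all $u\in A$.

**(H1)** The maps $b$ and $G^0$ are $C^1$ in $(x,u)$, and

$$|b_x|+|G^0_x|\le K,\quad |b_u|+|G^0_u|\le K(1+|x|),\quad |b(t,0,u)|+|G^0(t,0,u)|\le K(1+|u|).$$

**(H2)** The functions $f(t,x,y,u)$, $g(x,y)$, $\varphi(x)$, $\eta(x)$ are $C^1$ in $(x,y,u)$, and

$$|f_x|+|g_x|+|\varphi_x|+|\eta_x|\le K,\qquad |f_y|+|g_y|\le K(1+|x|+|y|),$$

$$|f_u|\le K(1+|x|+|y|+|u|),\qquad |f(t,0,0,u)|\le K(1+|u|^2).$$

**(H3)** For $i\ge1$, the map $G^i(t,x,u)$ is continuous in $(x,u)$ and vanishes for $x\in S_i$. For $x\notin S_i$ it is $C^1$ in $(x,u)$, with

$$|G^i_x|\le Kw_i(x)^{-1/2},\qquad |G^i_u|\le Kw_i(x)^{1/2}(1+|x|),\qquad \gamma^i_x\ge-1\quad\nu\text{-a.e.}$$

On $S_i$ we have $G^i_u=0$, and we put $G^i_x=0$ there for definiteness.

For example, let $\frac12\le\alpha\le1$, and let $h(t,u)\ge0$ be $C^1$ in $u$ with $h$ and $h_u$ bounded. Then (H3) allows $\sigma^i=h|x|^\alpha$ and $\sigma^i=h\sqrt{(x(1-x))^+}$. It allows $\gamma^i=h\,(x^+)^\alpha z$ when $Z=(0,\infty)$ and $\int z^2\nu(dz)<\infty$. For $\alpha<\frac12$, even the equation $dx=|x|^\alpha dB$ loses uniqueness.

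We shall use the following bound, valid for $x\neq x'$:

$$
\int_0^1w_i(x+\lambda(x'-x))^{-1/2}d\lambda\le C\min\big\{1+|x-x'|^{-1/2},\ w_i(x)^{-1/2}\big\}.\tag{2.2}
$$

The first estimate holds because the integral of $w_i^{-1/2}$ over an interval of length $l$ is at most $C(\sqrt l+l)$. It implies the second when $2|x-x'|\ge\operatorname{dist}(x,S_i)\wedge1$. Otherwise $w_i$ is comparable to $w_i(x)$ on the whole segment. In particular, for $i\geq1$,

$$
|G^i(t,x,u)-G^i(t,x',u)|^2\le C(|x-x'|+|x-x'|^2),\qquad |G^i(t,x,u)|\le Cw_i(x)^{1/2}(1+|x|).\tag{2.3}
$$

The next lemma adapts the arguments of [25,10,14] to our system.

**Lemma 2.2.** *Under (H1) and (H3), equation (2.1) has a unique solution $x^u$ for each $u\in\mathcal U$. The solutions $x^{\bar u}$ with $\|\bar u-u\|_\infty\le1$ are bounded in $\mathcal S^2$. Moreover, $\sup_t\mathbb E|x^{\bar u}_t-x^u_t|\to0$ as $\|\bar u-u\|_\infty\to0$.*

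**Proof.** For $i\ge1$ and $0<\delta\le1$, let $G^{i,\delta}$ be the convolution of $G^i$ in $x$ with a nonnegative mollifier of width $\delta$. Put $G^{i,0}=G^i$ and $G^{0,\delta}=G^0$. Mollification preserves the first bound in (2.3) and the monotonicity of $x+\gamma^i$. Also $|G^{i,\delta}-G^i|\le C\sqrt\delta$. For $\delta>0$ the system is Lipschitz and has a unique solution. Linear growth gives a uniform $\mathcal S^2$ bound for all solutions considered below.

Let $x,\bar x$ be solutions for $(\delta,u)$ and $(\bar\delta,\bar u)$. Set $Y=x-\bar x$ and $e=\sqrt\delta+\sqrt{\bar\delta}+\|u-\bar u\|_\infty$. The noise coefficient of $Y^i$ is $\Gamma'+\Gamma''$, where

$$\Gamma'=G^{i,\delta}(t,x^i,u)-G^{i,\delta}(t,\bar x^i,u),\qquad|\Gamma''|\le Ce(1+|\bar x|).$$

Denote the jump components by $\gamma'$ and $\gamma''$.

Take the Yamada–Watanabe functions $\vartheta_j$. They are even, convex, $C^2$ and zero near $0$. They satisfy $\vartheta_j'(y)=\operatorname{sign}y$ for $|y|\ge1/j$, and $\vartheta_j''(y)\le2/(j|y|)$.

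Let $i\ge1$. Monotonicity gives $|Y^i+\lambda\gamma'|\ge(1-\lambda)|Y^i|$ for $0\le\lambda\le1$. Taylor's formula therefore yields

$$\vartheta_j(Y^i+\gamma')-\vartheta_j(Y^i)-\vartheta_j'(Y^i)\gamma'\le\frac{2|\gamma'|^2}{j|Y^i|}$$

when $Y^i\ne0$, while $\Gamma'=0$ when $Y^i=0$. Replacing $\gamma'$ by $\gamma'+\gamma''$ increases the left side by at most $C_j(|\gamma''|^2+|\gamma'||\gamma''|)$. By (2.3), the whole second-order term in Itô's formula for $\vartheta_j(Y^i)$ is at most

$$
\frac Cj(1+|Y^i|)+C_j(|\Gamma''|^2+|\Gamma'||\Gamma''|).\tag{2.4}
$$

For $i=0$, use $\vartheta(y)=(|y|^2+j^{-2})^{1/2}$. By concavity of the square root, its second-order term is at most

$$\frac{|\Gamma'+\Gamma''|^2}{2\vartheta(Y^0)}\le K^2|Y^0|+j|\Gamma''|^2.$$

Summing over the blocks and applying Gronwall's lemma, we get

$$\sup_t\mathbb E|Y_t|\le C/j+C_je\qquad\text{for every }j.$$

This proves uniqueness and continuity.

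It also shows that the mollified solutions are Cauchy in $L^1(dt\otimes d\mathbb P)$. Their suprema are bounded in probability, so they are Cauchy in $L^2(dt)$ in probability. By (2.3), so are their coefficients. Hence the solutions converge uniformly in probability to a solution of (2.1). □

## 3. The stochastic maximum principle

We first give a meaning to the adjoint equation and prove the necessary conditions. We then study when that equation determines the adjoint process.

### 3.1. Necessary conditions of optimality

The Hamiltonian is

$$H(t,x,y,u,p,Q)=f(t,x,y,u)+p\cdot b(t,x,u)+\sum_{i=0}^k\langle Q^i,G^i(t,x^i,u)\rangle .$$

Fix $u\in\mathcal U$ with trajectory $x$. The adjoint equation is

$$
dp^i_t=-\big\{\ell^i_t+(\beta_t^{\mathrm T}p_t)^i+(a^i_t)^*Q^i_t\big\}dt+Q^i_t\,dM_t,\qquad p_T=\xi,\tag{3.1}
$$

where $*$ denotes the adjoint operator and

$$
\beta=b_x,\qquad \ell=f_x+\mathbb E[f_y]\varphi_x,\qquad a^i=G^i_x,\qquad \xi=g_x+\mathbb E[g_y]\eta_x.\tag{3.2}
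$$

These derivatives are evaluated along $(x,u)$ and the corresponding means. For $s\in[0,T)$ and $\delta>0$, let

$$\tau^i(s,\delta)=\inf\{t\in[s,T]:\operatorname{dist}(x^i_t,S_i)\le\delta\},\qquad\inf\emptyset=+\infty .$$

**Definition 3.1.** A *solution* of (3.1) consists of a bounded progressive process $p$ with $p_T=\xi$ and a predictable process $Q=(q,r)$ with $r$ bounded, such that:

(i) $\displaystyle\mathcal E(Q):=\sum_{i=0}^k\mathbb E\int_0^Tw_i(x^i_t)|Q^i_t|^2dt<\infty$;

(ii) for all $i,s,\delta$, almost surely, the $i$-th equation in (3.1) holds in integral form on $[s,t]$ for every $t\in[s,T]$ with $t<\tau^i(s,\delta)$.

The integrals in (ii) are well defined, since $w_i(x^i_{t-})$ is bounded below on $(s,\tau^i(s,\delta)]$. Since $\tau^0=+\infty$, the regular block satisfies its equation on all of $[0,T]$.

**Theorem 3.2** (Necessary conditions of optimality). *Assume (H1)–(H3). Let $u^\star$ be an optimal control with trajectory $x^\star$. Then the associated equation (3.1)–(3.2) has a solution $(p,Q)$, in the sense of Definition 3.1, such that $dt$-a.e., $\mathbb P$-a.s.,*

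$$
H_u\big(t,x^\star_t,\mathbb E[\varphi(x^\star_t)],u^\star_t,p_t,Q_t\big)\cdot(c-u^\star_t)\ge0\qquad\text{for all }c\in A.\tag{3.3}
$$

**Remark 3.3.** For $k=0$, the pair $(p,Q)$ is the usual square integrable adjoint process. We then recover [7, Theorem 3.2], with the bounds on $\gamma$ read in $L^2(\nu)$ and the growth of $f_y,g_y$ made explicit. Invertibility of $I+\gamma_x$ is not used. The proof needs optimality only with respect to bounded perturbations, so it also applies to the class of controls with square integrable supremum used in [7].

The proof rests on three lemmas, in which $(x,u)$ is any fixed admissible pair and (H1)–(H3) hold. We consider (3.1) for general predictable $\beta,\ell,a$ and $\mathcal F_T$-measurable $\xi$ satisfying

$$
|\beta|+|\ell|+|\xi|+\sum_{i=0}^kw_i(x^i)^{1/2}|a^i|\le K_1.\tag{3.4}
$$

Definition 3.1 applies to such data without change. Recall from [23] that a backward equation with square integrable data, whose generator is uniformly Lipschitz in $(p,Q)$, has a unique solution in $\mathcal S^2\times\mathcal M^2$.

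**Lemma 3.4.** *Assume (3.4). Suppose that, for $i\ge1$, the jump component of $a^i$ is at least $-1$ and $|a^i|\le R$, where $R\ge1$. Then the solution of (3.1) in $\mathcal S^2\times\mathcal M^2$ satisfies*

$$
|p|\le C_0,\qquad|r|\le2C_0,\qquad\mathcal E(Q)\le C_0,\tag{3.5}
$$

*and $\|Q\|_{\mathcal M^2}\le C_0R$. The constant $C_0$ depends on $(\beta,\ell,a,\xi)$ only through $K_1$. In particular, it is independent of $R$.*

**Proof.** First replace $\ell+\beta^{\mathrm T}p$ by a given bounded process $h$. The blocks decouple, and Itô's formula gives

$$
p^i_s=\mathbb E\Big[(\Psi^i_{s,T})^{\mathrm T}\xi^i+\int_s^T(\Psi^i_{s,t})^{\mathrm T}h^i_t\,dt\,\Big|\,\mathcal F_s\Big],\tag{3.6}
$$

where $d\Psi^i_{s,t}=(a^i_t\Psi^i_{s,t-})dM_t$ and $\Psi^i_{s,s}=I$. For $i\ge1$, $\Psi^i$ is a nonnegative martingale, so $\mathbb E[|\Psi^i_{s,t}|\mid\mathcal F_s]=1$. For $i=0$, this conditional expectation is at most $C$, because $|a^0|\le K_1$.

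Now iterate, starting from zero and taking $h=\ell+\beta^{\mathrm T}\bar p$, where $\bar p$ is the preceding iterate. If $|\bar p_t|\le\rho(t)$ with $\rho$ deterministic, then

$$|p_s|\le C_1\Big(1+\int_s^T\rho(t)dt\Big).$$

All iterates are therefore bounded by $C_1e^{C_1(T-s)}$. They converge in $L^2$ to the solution, by the usual contraction estimate. This bounds $p$, hence its jumps, and hence $r$.

Itô's formula for $|p^i|^2$ now gives

$$\mathbb E\int_0^T|Q^i|^2dt\le C+C\,\mathbb E\int_0^T|a^i||Q^i|dt.$$

Thus $\|Q^0\|_{\mathcal M^2}\le C$, and $\|Q^i\|_{\mathcal M^2}\le CR$ for $i\geq1$.

For the weighted estimate, fix $i\ge1$ and put $\bar w=(w_i^2+\alpha^2)^{1/2}$ with $0<\alpha\le1$. Uniformly in $\alpha$, we have $|\bar w'|\le C_2$ and $|\bar w''|\le C/\bar w$. Consequently

$$|\bar w(y+z)-\bar w(y)-\bar w'(y)z|\le Cz^2/\bar w(y).$$

Indeed, this follows from Taylor's formula if $2C_2|z|\le\bar w(y)$, and from the Lipschitz bound otherwise.

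By (2.3), the drift of $\bar w(x^i_t)$ is therefore bounded by $C(1+|x_t|^2+|u_t|)$. Its noise coefficient has norm at most $C|G^i|$. The drift of $(p^i)^2$ is at least $|Q^i|^2-C|a^i||Q^i|-C$. Its noise coefficient $(2p^iq^i,\,2p^ir^i+(r^i)^2)$ has norm at most $C|Q^i|$. The product rule for the bounded process $\bar w(x^i)(p^i)^2$ yields

$$\mathbb E\int_0^T\bar w|Q^i|^2dt\le C+C\,\mathbb E\int_0^T(\bar w|a^i|+|G^i|)|Q^i|dt.$$

Let $\alpha\to0$, using dominated convergence for fixed $R$. By (3.4) and (2.3),

$$w_i|a^i|+|G^i|\le Cw_i^{1/2}(1+|x|).$$

Young's inequality now gives the bound on $\mathcal E(Q)$. □

We write $\sqrt wQ$ for the process with blocks $w_i(x^i_{t-})^{1/2}Q^i_t$.

**Lemma 3.5.** *Let $(\beta^j,\ell^j,a^j,\xi^j)$ and $(\beta,\ell,a,\xi)$ satisfy (3.4). Suppose that the former converge in measure to the latter, where convergence of $a^{j,i}$ is required only on $\{x^i\notin S_i\}$. Let $(p^j,Q^j)$ be corresponding solutions satisfying (3.5). Then, along a subsequence,*

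$$(p^j,\sqrt wQ^j)\rightharpoonup(p,\sqrt wQ)\quad\text{weakly in }L^2,$$

*where $(p,Q)$ is a solution for the limiting data and satisfies (3.5), the pointwise bounds holding a.e.*

**Proof.** Extract a weakly convergent subsequence, and set $Q^i=0$ where $w_i(x^i_{t-})=0$. The bounds (3.5) define a closed convex set, so they pass to the limit.

Choose the following version of $p$. Put $p_T=\xi$, and for $t<T$ replace each coordinate of $p_t$ by

$$\limsup_{l\to\infty}\,l\int_t^{(t+1/l)\wedge T}p_\theta\,d\theta .$$

This changes $p$ only on a null set. The new version is bounded, and it is progressive because the filtration is right continuous.

Fix $i,s,\delta$ and write $\tau=\tau^i(s,\delta)$. Let $I^j_t$ be the integral over $(s,t\wedge\tau]$ of the right side of the $i$-th equation for $(p^j,Q^j)$. Define $I_t$ in the same way for the limit.

On $(s,\tau]$ the weight is bounded below, so $Q^{j,i}\rightharpoonup Q^i$ there. On this interval the coefficients are uniformly bounded and converge in measure. Hence the drifts also converge weakly in $L^2$. Both integrals are bounded linear operators, so $I^j_t\rightharpoonup I_t$ in $L^2(\Omega)$ for every $t$, with uniformly bounded norms.

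Along a further subsequence, $p^{j,i}_s$ has a weak limit $\zeta$. Passing to the limit in

$$p^{j,i}_t=p^{j,i}_s+I^j_t\quad\text{on }\{t<\tau\},$$

we find that $p^i=\zeta+I$ a.e. on $[s,\tau)$, and that $\xi^i=\zeta+I_T$ on $\{\tau=\infty\}$. Since $I$ is right continuous, our version satisfies $p^i_t=\zeta+I_t$ for all $t\in[s,T]$ with $t<\tau$. Taking $t=s$ identifies $\zeta$ with $p^i_s$ on $\{\tau>s\}$. This proves (ii). □

For a solution of (3.1)–(3.2) and $v\in\mathcal V(u)$, put

$$\Lambda(p,Q;v)=\mathbb E\int_0^TH_u(t,x_t,\mathbb E[\varphi(x_t)],u_t,p_t,Q_t)\cdot v_t\,dt.$$

By (H1)–(H3), this is a weakly continuous affine function of $(p,\sqrt wQ)\in L^2$.

**Lemma 3.6.** *There is a constant $C_0$, independent of $v$, with the following property. For every $v\in\mathcal V(u)$ and every sequence $\varepsilon\downarrow0$, there are a subsequence and a solution $(p,Q)$ of (3.1)–(3.2), satisfying (3.5), such that*

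$$\frac{J(u+\varepsilon v)-J(u)}{\varepsilon}\longrightarrow\Lambda(p,Q;v).$$

**Proof.** *Step 1: the secant equation.* Take $\varepsilon\le1/(1+\|v\|_\infty)$. Let $u^\varepsilon=u+\varepsilon v$, let $x^\varepsilon$ be its trajectory, and put $Y=x^\varepsilon-x$. For a derivative of $b,f,g,\varphi$ or $\eta$, a superscript $\varepsilon$ denotes its average over the segment joining the unperturbed and perturbed arguments. Define

$$\beta^\varepsilon=b^\varepsilon_x,\qquad\ell^\varepsilon=f^\varepsilon_x+\mathbb E[f^\varepsilon_y]\varphi^\varepsilon_x,\qquad\xi^\varepsilon=g^\varepsilon_x+\mathbb E[g^\varepsilon_y]\eta^\varepsilon_x,$$

$$a^{\varepsilon,i}=\int_0^1G^i_x(t,x^i+\lambda Y^i,u^\varepsilon)d\lambda,\qquad h^{\varepsilon,i}=\int_0^1G^i_u(t,x^i,u+\lambda\varepsilon v)v\,d\lambda .$$

The term $h^{\varepsilon,i}$ is evaluated at the unperturbed state, so it vanishes on $\{x^i\in S_i\}$. We have the exact identities

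$$
dY^i=(\beta^\varepsilon Y+\varepsilon b^\varepsilon_uv)^idt+(a^{\varepsilon,i}Y^i+\varepsilon h^{\varepsilon,i})dM,\qquad Y_0=0,\tag{3.7}
$$

$$
J(u^\varepsilon)-J(u)=\mathbb E\Big[\xi^\varepsilon\cdot Y_T+\int_0^T(\ell^\varepsilon\cdot Y+\varepsilon f^\varepsilon_u\cdot v)dt\Big].\tag{3.8}
$$

By (2.2) and Lemma 2.2, the data $(\beta^\varepsilon,\ell^\varepsilon,a^\varepsilon,\xi^\varepsilon)$ satisfy (3.4) with $K_1$ independent of $\varepsilon$ and $v$. By Lemma 2.2 and continuity of the derivatives, they converge to (3.2) in the sense of Lemma 3.5. The expectations $\mathbb E[f_y^\varepsilon]$ and $\mathbb E[g_y^\varepsilon]$ converge by uniform integrability.

*Step 2: truncation.* Let $i\ge1$. The coefficient $a^{\varepsilon,i}$ is finite everywhere. By (2.2), $|a^{\varepsilon,i}|\le C_3(1+|Y^i|^{-1/2})$. If $R\ge\max(1,2C_3)$, then $|a^{\varepsilon,i}|>R$ implies $|a^{\varepsilon,i}|^2|Y^i|\le4C_3^2$. Thus

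$$
|a^{\varepsilon,i}Y^i|\le4C_3^2/R\qquad\text{on }E^i_R:=\{|a^{\varepsilon,i}|>R\}.\tag{3.9}
$$

Replace $a^{\varepsilon,i}$ by zero on $E^i_R$, and let $(p^\varepsilon,Q^\varepsilon)$ solve (3.1) with the resulting data. The jump components are still at least $-1$, so Lemma 3.4 applies. Itô's formula for $p^\varepsilon\cdot Y$, together with (3.7) and (3.8), gives

$$
J(u^\varepsilon)-J(u)=\varepsilon\,\mathbb E\int_0^T\Big\{f^\varepsilon_u\cdot v+p^\varepsilon\cdot b^\varepsilon_uv+\sum_{i=0}^k\langle Q^{\varepsilon,i},h^{\varepsilon,i}\rangle\Big\}dt+\Delta,\tag{3.10}
$$

where

$$\Delta=\sum_{i=1}^k\mathbb E\int_0^T1_{E^i_R}\langle Q^{\varepsilon,i},a^{\varepsilon,i}Y^i\rangle dt.$$

The factor $1/R$ in (3.9) cancels the factor $R$ in the bound $\|Q^\varepsilon\|_{\mathcal M^2}\le C_0R$. Hence

$$|\Delta|\le4C_0C_3^2\sum_{i=1}^k\big((dt\otimes\mathbb P)(E^i_R)\big)^{1/2}.$$

For fixed $\varepsilon$, the right side tends to zero as $R\to\infty$. Choose $R=R(\varepsilon)\ge1/\varepsilon$ so that it is at most $\varepsilon^2$.

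*Step 3: passage to the limit.* Since $R(\varepsilon)\to\infty$, the truncated data still converge as required in Lemma 3.5. Let $(p,Q)$ be the resulting limit along a subsequence.

The processes $b^\varepsilon_uv$ and $f^\varepsilon_u\cdot v$ converge in measure and are bounded in $L^2$. They therefore converge in $L^1$, while $p^\varepsilon$ is uniformly bounded and converges weakly. On $\{x^i\notin S_i\}$, dominated convergence gives

$$w_i^{-1/2}h^{\varepsilon,i}\to w_i^{-1/2}G^i_uv\quad\text{in }L^2,$$

with dominating function $K(1+|x|)|v|$. On $\{x^i\in S_i\}$, both $h^{\varepsilon,i}$ and $G^i_uv$ vanish. Dividing (3.10) by $\varepsilon$ and passing to the limit completes the proof. □

**Proof of Theorem 3.2.** Take $u=u^\star$ and the constant $C_0$ of Lemma 3.6. Let $\mathcal A\subset L^2$ be the set of pairs $(p,\sqrt wQ)$ arising from solutions of (3.1)–(3.2) that satisfy (3.5). This set is convex, and it is weakly compact by Lemma 3.5. By Lemma 3.6 and optimality, it is nonempty and

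$$\max_{\mathcal A}\Lambda(\cdot\,;v)\ge0\qquad\text{for every }v\in\mathcal V(u^\star).$$

We use the minimax theorem [8] in the following form. Suppose that a real function on the product of a compact convex set and a convex set is affine in each variable and continuous in the first. Then the maximum over the first set commutes with the infimum over the second.

It follows that a single solution $(p,Q)$ satisfies $\Lambda(p,Q;v)\ge0$ for all $v\in\mathcal V(u^\star)$.

The progressive process $H_u$ agrees a.e. with a predictable one. For $c\in A$ and $l\in\mathbb N$, take

$$v=(c-u^\star)1_{\{|u^\star|\le l,\ H_u\cdot(c-u^\star)<0\}}.$$

The set in the indicator must be null. Letting $l\to\infty$ and letting $c$ range over a countable dense subset of $A$, we obtain (3.3). □

### 3.2. Uniqueness of the adjoint process

Definition 3.1 prescribes no value for $p^i$ when $x^i$ reaches $S_i$. We now show that none is needed for square-root models, even when the boundary is attained. Let $D=\mathbb R^{n_0}\times[0,\infty)^k$ and $F_i=\{x\in D:x^i=0\}$.

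**(H4)** We have $x_0\in D$. For each $i\ge1$, $S_i=\{0\}$ and the following conditions hold.

(a) We have $\gamma^i\ge0$ for $x\geq0$. For $0<x\le1$,

$$2x\,\sigma^i\cdot\sigma^i_x\ge|\sigma^i|^2-Kx^2,\qquad 2x\,\gamma^i_x\ge\gamma^i.$$

(b) Either $b^i>0$ everywhere on $[0,T]\times F_i\times A$ (reflection), or $b^i=0$ everywhere on this set (absorption).

Condition (a) holds for the power coefficients of Section 2 with $\frac12\le\alpha\le1$. Condition (b) does not compare the size of the drift with that of the noise, unlike Feller's condition [9].

**Theorem 3.7** (Uniqueness and derivative of the cost). *Assume (H1)–(H4), and let $u\in\mathcal U$. Then (3.1)–(3.2) has a solution. The pair $(p^0,Q^0)$ is unique, and for $i\ge1$ the pair $(p^i,Q^i)$ is unique a.e. on $\{x^i>0\}$. For every solution and every $v\in\mathcal V(u)$,*

$$
\lim_{\varepsilon\downarrow0}\frac{J(u+\varepsilon v)-J(u)}\varepsilon=\Lambda(p,Q;v).\tag{3.11}
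$$

*In particular, if $u$ is optimal, then (3.3) holds with every solution.*

Fix $i\ge1$ and $s<T$, and write $\tau_\delta=\tau^i(s,\delta)$. Let $\Phi^\delta$ be the stochastic exponential of $\int_s^\cdot1_{(s,\tau_\delta]}G^i_x\,dM$. It is a nonnegative square integrable martingale. Define the increasing limit

$$\Phi^i_{s,t}=\lim_{\delta\downarrow0}\Phi^\delta_t1_{\{t<\tau_\delta\}}.$$

This is the exponential killed at the boundary. The next lemma shows that the killing loses no mass.

**Lemma 3.8.** *Under (H1)–(H4), the state stays in $D$. In the reflecting case, $\{x^i=0\}$ is $dt\otimes d\mathbb P$-null. On $\{x^i_s>0\}$ we have $\mathbb E[\Phi^i_{s,t}\mid\mathcal F_s]=1$, and every solution of (3.1)–(3.2) satisfies there*

$$
p^i_s=\mathbb E\Big[\Phi^i_{s,T}\,\xi^i+\int_s^T\Phi^i_{s,t}\big(\ell_t+\beta_t^{\mathrm T}p_t\big)^idt\,\Big|\,\mathcal F_s\Big].\tag{3.12}
$$

**Proof.** If $x^i<0$, the projection of $x$ onto $D$ lies in $F_i$. Hence $b^i(t,x,u)\ge-K\sum_{l\ge1}(x^l)^-$. Apply Itô's formula to $\vartheta_j(x^i\wedge0)$. Estimate (2.4) applies with $Y^i=x^i$ and $\Gamma''=0$, because $G^i(t,0,u)=0$. Letting $j\to\infty$ gives

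$$\mathbb E(x^i_t)^-\le K\int_0^t\sum_{l\ge1}\mathbb E(x^l_\theta)^-d\theta.$$

By Gronwall's lemma, $x$ stays in $D$.

The same computation for $\vartheta_j(x^i)$ gives

$$\mathbb Ex^i_T-x^i_0=\mathbb E\int_0^T1_{\{x^i>0\}}b^i\,dt.$$

Comparing with (2.1), we get $\mathbb E\int_0^T1_{\{x^i=0\}}b^i\,dt=0$. This proves the assertion on the reflecting case.

We now drop the index $i$ from the coefficients and work on $\{x^i_s>\delta\}$. Since the jumps are nonnegative, $x^i\ge\delta$ on $[s,\tau_\delta\wedge T]$, and $x^i_{\tau_\delta}=\delta$ if $\tau_\delta\le T$. Put

$$\psi(y)=\log(1+y)-\log y>0.$$

Up to $\tau_\delta$, the drift of $\Phi^\delta\psi(x^i)$ is $\Phi^\delta(b\psi'+\mathcal L\psi)$, where

$$\mathcal L\psi(y)=\tfrac12|\sigma|^2\psi''+\sigma\cdot\sigma_x\psi'+\int_Z\big\{(1+\gamma_x)(\psi(y+\gamma)-\psi(y))-\gamma\psi'\big\}\nu(dz).$$

We claim that $b\psi'+\mathcal L\psi\le C$, with $C$ independent of $\delta$.

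First, $b\ge-Ky$ and $\psi'=-1/(y(1+y))$, so $b\psi'\le K$. Next, concavity and $1+\gamma_x\ge0$ give

$$\mathcal L\log(1+y)\le\frac{\langle G,G_x\rangle}{1+y}\le C.$$

Finally, with $\varpi=\gamma/y\ge0$,

$$\mathcal L(-\log y)=\frac{|\sigma|^2-2y\,\sigma\cdot\sigma_x}{2y^2}+\int_Z\big\{\varpi-(1+\gamma_x)\log(1+\varpi)\big\}\nu(dz).$$

For $y\le1$, the first term is at most $K/2$. The integrand is nonpositive, because $\gamma_x\ge\varpi/2$ and $\log(1+\varpi)\ge2\varpi/(2+\varpi)$. For $y>1$, both $|G|/y$ and $|G_x|$ are bounded, and the integrand is at most $\varpi^2/2+|\gamma_x|\varpi$. This proves the claim.

Localization and Fatou's lemma now yield

$$
\mathbb E\big[\Phi^\delta_{\tau_\delta}1_{\{\tau_\delta\le T\}}\mid\mathcal F_s\big]\le\frac{\psi(x^i_s)+CT}{\psi(\delta)}\longrightarrow0\qquad(\delta\downarrow0).\tag{3.13}
$$

Since $\Phi^\delta$ has conditional mean one, so does $\Phi^i_{s,t}$, by monotone convergence.

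Extend $p^i$ from $[s,\tau_\delta)$ to $[s,\tau_\delta\wedge T]$ by its integral equation, and call the extension $P$. It is bounded independently of $\delta$, because $p$ and $r$ are bounded. In the product rule for $\Phi^\delta P$, the terms $\langle G_x,Q^i\rangle$ cancel. Thus

$$p^i_s=\mathbb E\Big[\Phi^\delta_{\tau_\delta\wedge T}P_{\tau_\delta\wedge T}+\int_s^{\tau_\delta\wedge T}\Phi^\delta_t(\ell_t+\beta_t^{\mathrm T}p_t)^idt\,\Big|\,\mathcal F_s\Big].$$

On $\{\tau_\delta=\infty\}$ we have $P_T=\xi^i$. By (3.13), the contribution of $\{\tau_\delta\le T\}$ to the first term tends to zero. Dominated convergence gives (3.12). □

**Proof of Theorem 3.7.** Existence follows from Lemma 3.6 with $v=0$. Let $(\hat p,\hat Q)$ be the difference of two solutions, and set

$$\rho(t)=\sum_{i=0}^k\big\|\hat p^i_t1_{\{x^i_t\notin S_i\}}\big\|_{L^\infty(\Omega)}.$$

Let $l\ge1$. In the reflecting case, $\{x^l=0\}$ is null. In the absorbing case, $b^l_{x^i}=0$ on $F_l$ for $i\ne l$. Therefore

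$$|(\beta_t^{\mathrm T}\hat p_t)^i|\le C\rho(t)\quad\text{a.e. on }\{x^i\notin S_i\}.$$

Formula (3.12), together with (3.6) for the regular block, gives $\rho(s)\le C\int_s^T\rho(t)dt$. Hence $\rho=0$. It follows that $\hat Q^0=0$.

Let $i\ge1$ and work on $\{x^i_s>\delta\}$. By right continuity, $\hat p^i$ vanishes on $[s,\tau_{\delta/2})\cap[s,T]$, which contains $[s,\tau_\delta\wedge T]$. Its martingale part vanishes there, so $\hat Q^i=0$ on $(s,\tau_\delta\wedge T]$. For rational $s$ and $\delta$, these intervals cover $\{x^i>0\}$ up to a null set. This proves uniqueness.

On $\{x^i=0\}$ we have $G^i_u=0$. Moreover, either this set is null or $b^i_uv=0$ on it. Thus $\Lambda(p,Q;v)$ is the same for all solutions, and Lemma 3.6 gives (3.11). The last assertion follows by the localization used for Theorem 3.2. □

Two scalar examples without jumps explain the form of these results.

**Example 3.9** (The usual equation cannot be imposed on $S_i$). Let $A=[0,1]$, $x_0=0$, and

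$$dx_t=u_t\,dt+\sqrt{x_t^+}\,dB_t,\qquad J(u)=\mathbb E\Big[\int_0^T\theta_tu_t\,dt+g(x_T)\Big],\qquad\theta_t=\frac2{2+T-t}.$$

Here $g$ is $C^1$ with bounded derivative, and $g(x)=e^{-x}$ for $x\ge0$. Assumptions (H1)–(H3) and (H4)(a) hold. The state is nonnegative, by the first argument in Lemma 3.8.

Since $\theta'=\theta^2/2$ and $\theta_T=1$, Itô's formula for $e^{-\theta_tx_t}$ gives

$$J(u)=1+\mathbb E\int_0^T\theta_tu_t(1-e^{-\theta_tx_t})dt\ge J(0).$$

So $u^\star=0$ is optimal, with $x^\star=0$.

Assign any finite value to $\sigma_x(0)$ and solve the usual adjoint equation on $[0,T]$. Its square integrable solution is $p=-1$, $q=0$. Then $H_u=\theta_t-1<0$ for $t<T$, and (3.3) fails. The conclusion of Theorem 3.2 holds with $p_t=-\theta_t$ and $q=0$.

**Example 3.10** (An outward drift can destroy uniqueness). Let

$$dx_t=-dt+2\sqrt{|x_t|}\,dB_t,\qquad x_0=1,\qquad f=0,\qquad g(x)=x.$$

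One solution of the adjoint equation is $p=1$, $q=0$. For $x>0$, the function

$$U(t,x)=\operatorname{erf}\sqrt{\frac{x}{2(T-t)}}$$

satisfies $U_t+U_x+2xU_{xx}=0$ and $U(T,x)=1$. Put $(p,q)=(U,2\sqrt xU_x)(t,x_t)$ when $x_t>0$, and $(p,q)=(1,0)$ otherwise. Then $|x_t|q_t^2\le1$. On $\{x>0\}$, Itô's formula gives the drift $-2U_x=-\sigma_xq$. This is a second solution in the sense of Definition 3.1.

## 4. An application to a square-root model with jumps

We illustrate both theorems on a population with immigration rate $\kappa>0$ and controlled growth rate. Let $A$ be a compact interval, $d=1$, $Z=(0,\infty)$ and $\int z^2\nu(dz)<\infty$. The state and cost are

$$
dx_t=(\kappa+u_tx_t)dt+\varsigma\sqrt{x_t^+}\,dB_t+\sqrt{x_{t-}^+}\int_Zz\,\widetilde N(dt,dz),\qquad x_0>0,\tag{4.1}
$$

$$
J(u)=\frac12\,\mathbb E\int_0^Tx_tu_t^2\,dt+F(\mathbb E[x_T]).\tag{4.2}
$$

The function $F$ is $C^1$ with $|F'(y)|\le K(1+|y|)$, and it need not be convex. Assumptions (H1)–(H4) hold for every $\kappa>0$ and every $\varsigma$.

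**Remark 4.1.** Suppose that $\nu=0$, the control is constant and $2\kappa<\varsigma^2$. Then the state reaches zero before $T$ with positive probability [9]. On this event, $\int dt/x_t$ diverges at the hitting time, since otherwise Itô's formula would keep $\log x_t$ finite. Thus $\sigma_x(x_t)$ is not even pathwise square integrable.

Let $\Pi$ be the projection onto $A$, and put $h(p)=\min_{c\in A}(cp+c^2/2)$.

**Theorem 4.2.** *Every optimal control of (4.1)–(4.2) is a.e. equal to a deterministic function $u^\star_t=\Pi(-\pi_t)$, where $(\pi,\mu)$ solves*

$$\pi'_t=-h(\pi_t),\qquad\mu'_t=\kappa+\Pi(-\pi_t)\mu_t,\qquad\mu_0=x_0,\qquad\pi_T=F'(\mu_T).$$

**Proof.** Let $(p,Q)$ be given by Theorem 3.2. Here $H_u=x^\star(p+u^\star)$, and $x^\star>0$ a.e. by Lemma 3.8. Hence (3.3) gives $u^\star=\Pi(-p)$. It follows that $\ell+\beta p=h(p)$ a.e.

The function $h$ is Lipschitz, and $\xi=F'(\mathbb E[x^\star_T])$ is deterministic. Let $\pi$ solve $\pi'=-h(\pi)$ with $\pi_T=\xi$. By (3.12) and $\mathbb E[\Phi_{s,t}\mid\mathcal F_s]=1$,

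$$p_s-\pi_s=\mathbb E\Big[\int_s^T\Phi_{s,t}\big(h(p_t)-h(\pi_t)\big)dt\,\Big|\,\mathcal F_s\Big]\quad\text{on }\{x^\star_s>0\}.$$

Gronwall's lemma, applied to $\|(p_s-\pi_s)1_{\{x_s^\star>0\}}\|_\infty$, gives $p=\pi$ a.e. Taking expectations in (4.1) gives the equation for $\mu_t=\mathbb E[x^\star_t]$. □

## 5. Conclusion

We have extended the necessary conditions of [7] to block diagonal systems whose scalar components have controlled noise with square-root singularities at finitely many zeros and order-preserving jumps. The adjoint equation holds away from these zeros, and in general it cannot be imposed on them. Under (H4), it nevertheless determines the adjoint process off the boundary and gives the derivative of the cost, whether or not the boundary is reached. Nonconvex control sets and singular noise depending on several components are not covered.
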